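\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\def\b{{\bf b}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dbar}{\bar{\partial}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{algo}{Algorithm}

\allowdisplaybreaks
\title{Solving diagonalizable generalized eigenvalue problems\\ with complex spectra on a quantum computer}
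\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a superposition of eigenvectors of $A\x=\lambda B\x$, we want to attach an $\epsilon$-accurate eigenvalue label to each term. As in phase estimation, the label should be a state that depends only on the eigenvalue. Shao and Liu gave a quantum algorithm for this task when $B$ is invertible, $B^{-1}A$ is diagonalizable and the spectrum is real. We keep only diagonalizability of the pair. The eigenvalues may be complex, no gap is needed, and $B$ may be singular. Our algorithm reaches trace distance $\delta$ with $\widetilde O(\alpha\kappa K/(\epsilon\delta))$ queries. Here $\alpha=\alpha_A+\rho\alpha_B$ combines the block-encoding normalizations with a bound $\rho$ on the eigenvalues present in the input, and $\kappa$ bounds the eigenvector condition number. The parameter $K$ bounds a second condition number, which is at most $\kappa\|B^{-1}\|$ when $B$ is invertible. For real spectra, $\widetilde O(\alpha K/\epsilon)$ queries suffice. We prove that both bounds are optimal up to logarithmic factors in explicit parameter ranges, which for complex spectra require $\kappa\gtrsim\log(1/\delta)$. In those ranges, complex spectra cost an extra factor of $\widetilde\Theta(\kappa/\delta)$.
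\end{abstract}

\section{Introduction}

Quantum phase estimation (QPE) \cite{kitaev} turns a superposition $\sum_j\beta_j\ket{E_j}$ of eigenvectors of a Hermitian matrix into $\sum_j\beta_j\ket{\tilde\lambda_j}\ket{E_j}$, where the first register holds an estimate of the eigenvalue $\lambda_j$. The coefficients $\beta_j$ survive, although the algorithm never learns them. This is what makes QPE useful as a subroutine, and it is natural to ask for the same operation for other matrices.

Shao \cite{shao} posed this problem for all diagonalizable matrices. He solved it for real spectra and for normal matrices. For general complex spectra, his method needs a different input, $\sum_j\beta_j\ket{E_j}\ket{\overline{E_j}}$. Shao and Liu \cite{SL} then treated the generalized eigenvalue problem (GEP) $A\x=\lambda B\x$. Their main theorem assumes that $B$ is invertible, that $B^{-1}A$ is diagonalizable, and that every eigenvalue lies in a real interval $[-\rho,\rho]$. It gives the query complexity
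\begin{equation}\label{eq:SL}
\widetilde O\big((\alpha_A+\rho\alpha_B)\,\kappa_E\|B^{-1}\|/\epsilon\big),
\end{equation}
where $\alpha_A,\alpha_B$ are the normalizations of the block-encodings and $\kappa_E$ is the condition number of the eigenvector matrix.

Later work has gone in several directions. Low and Su \cite{LS1,LS2} gave Heisenberg-limited eigenvalue estimation for non-normal matrices with real spectra, and reduced the number of uses of the input state. Alase and Karuvade \cite{AK} label eigenvectors coherently when the relevant eigenvalues lie on a known curve and the others avoid a strip next to it. Low \cite{low} gave per-oracle bounds for estimating eigenvalues of symmetric GEPs, in which $A$ is Hermitian and $B$ is positive definite. For complex spectra, the algorithms in \cite{ZZHY,ZWY} return classical eigenvalue estimates. Dalzell and Su \cite{DS} implement the oblique projection onto a part of a complex spectrum that is separated from the rest by a gap, and they point to more general non-analytic matrix functions as a next step.

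To our knowledge, no earlier algorithm prepares the labelled state efficiently for a non-normal matrix whose eigenvalues may fill a region of the plane. We give such an algorithm for matrix pairs, and we prove a lower bound that nearly matches it.

\subsection{Problem setting}

Already in QPE, $\ket{\tilde\lambda_j}$ is a superposition of several estimates, with amplitudes determined by $\lambda_j$. We make this explicit. Take a finite register in which each basis state stands for a complex number. An \emph{$\epsilon$-label map} assigns to each admissible $\lambda$ a unit vector $g(\lambda)$ supported on numbers within $\epsilon$ of $\lambda$. An algorithm may choose its label map as a function of the numerical parameters, but not of $A$, $B$ or the input state.

We call a pair $(A,B)$ \emph{diagonalizable} if there are invertible matrices $E,F$ with
\begin{equation}\label{eq:diag}
F^{-1}AE=\diag(a_j),\qquad F^{-1}BE=\diag(b_j),\qquad (a_j,b_j)\neq(0,0).
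\end{equation}
The eigenvalues are $\lambda_j=a_j/b_j\in\C\cup\{\infty\}$. The eigenvectors are the columns $\ket{E_j}$ of $E$, which need not be normalized. If $B$ is invertible, (\ref{eq:diag}) says exactly that $B^{-1}A$ is diagonalizable.

\begin{prob}[Quantum GEP]\label{prob}
Let $0<\epsilon\le\rho$ and $0<\delta\le1/2$. We are given block-encodings of a diagonalizable $n\times n$ pair $(A,B)$, and a unitary that prepares a state $\ket\phi=\sum_j\beta_j\ket{E_j}$. It is promised that $|\lambda_j|\le\rho$ whenever $\beta_j\ne0$. For an $\epsilon$-label map $g$ of the algorithm's choice, output a state within trace distance $\delta$ of $\Psi/\|\Psi\|$, where
\begin{equation}\label{eq:target}
\Psi=\sum_{j:\,\beta_j\neq0}\beta_j\,g(\lambda_j)\otimes\ket{E_j}.
\end{equation}
\end{prob}

This is the problem of \cite{SL}, with an explicit state error and with three restrictions lifted. The eigenvalues may be complex, $B$ may be singular, and $\rho$ only has to bound the eigenvalues that occur in $\ket\phi$. The $\Omega(\sqrt n)$ lower bound for singular $B$ in \cite{SL} does not apply here, because in those instances $A$ and $B$ have a common kernel, which (\ref{eq:diag}) excludes.

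\subsection{Our results}

We scale the columns of $F$ so that
\begin{equation}\label{eq:scale}
(a_j,b_j)=\begin{cases}(\lambda_j,\,1)&\text{if }|\lambda_j|\le4\rho,\\ (4\rho,\,4\rho/\lambda_j)&\text{otherwise,}\end{cases}
\end{equation}
and we put
\begin{equation}\label{eq:params}
\alpha=\alpha_A+\rho\alpha_B,\qquad \kappa_E=\|E\|\,\|E^{-1}\|,\qquad K_E=\|E\|\,\|F^{-1}\|.
\end{equation}
The algorithms are given numbers $\kappa,K$ such that $\kappa_E\le\kappa$ and $K_E\le K$ for some choice of $E$. When $B$ is invertible we have $K_E\le\kappa_E\|B^{-1}\|$ (Proposition~\ref{prop:K}), so $K$ takes the place of the product $\kappa_E\|B^{-1}\|$ in (\ref{eq:SL}).

\begin{thm}[Informal version of Theorems \ref{thm:main} and \ref{thm:real}]
Problem~\ref{prob} can be solved for every diagonalizable pair with
\begin{equation}\label{eq:intro1}
\widetilde O\Big(\frac{\alpha\kappa K}{\epsilon\delta}\Big)
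\end{equation}
queries. If all finite eigenvalues are real, it can be solved with
\begin{equation}\label{eq:intro2}
\widetilde O\Big(\frac{\alpha K}{\epsilon}\Big)
\end{equation}
queries. Both algorithms are gate efficient, and neither query bound depends on $n$.
\end{thm}

The first bound is our main result. The second covers every instance of \cite{SL} at no greater cost, up to logarithms. For symmetric GEPs with $\|B\|=1$, it lowers the power of the condition number of $B$ from $\kappa_B^{1.5}$ to $\kappa_B$.

The bound (\ref{eq:intro1}) exceeds (\ref{eq:intro2}) by the factor $\kappa/\delta$. This factor cannot be avoided.

\begin{thm}[Informal version of Theorem \ref{thm:lower}]
Assume $K\min\{\alpha_A,\rho\alpha_B\}\ge5\kappa\rho$. If $\epsilon/\rho$ and $\delta$ are below absolute constants and $\kappa\ge6\lceil\ln(1/\delta)\rceil$, then (\ref{eq:intro1}) is optimal up to logarithmic factors, whichever label map is used. If $\kappa\ge3$, $\epsilon\le\rho/(32\kappa)$ and $\delta\le1/3$, then (\ref{eq:intro2}) is optimal for real spectra up to logarithmic factors.
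\end{thm}

The results on complex spectra are new already for $B=I$. There the complexity is $\widetilde\Theta(\alpha_A\kappa^2/(\epsilon\delta))$ in the range given in Corollary~\ref{cor:standard}, to be compared with the known $\widetilde O(\alpha_A\kappa/\epsilon)$ for real spectra.

The lower bounds concern the state (\ref{eq:target}) and count queries to $A$ and $B$. We do not claim them for the task of returning a classical eigenvalue estimate. We also make no attempt to minimize the number of uses of $\ket\phi$, which is of the same order as the number of matrix queries, as it is in \cite{SL}.

\subsection{Summary of our techniques}

The method of \cite{SL} uses the flow $e^{itB^{-1}A}$, which can grow exponentially when the spectrum is not real. There is also a more basic difficulty. A holomorphic map into a unit sphere is constant, so a useful label map on a disc is never holomorphic.

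We therefore use the Cauchy--Pompeiu formula, which writes $\Psi$ as an integral of $(zB-A)^{-1}$ over a region of the plane. This way of defining non-holomorphic functions of operators goes back to Dyn'kin \cite{dynkin} and Helffer and Sj\"ostrand \cite{HS}; Nevanlinna \cite{nevanlinna} studies it for matrices. The region contains the spectrum, so we regularize the inverse at a level $\eta$. The regularized inverse can have norm of order $1/\eta$ at every point. Our key estimate, Lemma~\ref{lem:avg}, shows that on any fixed vector its mean square over the region is only logarithmic in $1/\eta$. The estimate is in the spirit of spectral averaging \cite{wegner}, and a related logarithm occurs in the commutator estimates of Aleksandrov and Peller \cite{AP}.

We then place both the inversion and the integration inside one linear system. The averaging estimate controls the regularization error, the weight of the useful part of the solution, and the condition number. Rescaling the blocks of a linear system to raise the useful amplitude is the block preconditioning idea of Low and Su \cite{LS2}, which Dalzell and Su \cite{DS} applied to contour integrals.

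For the lower bound, we use a $2\times2$ block in which a tiny change of one entry moves the eigenvalues from $\mu\pm r$ to $\mu\pm ir$. The target state contains a difference quotient of $g$, in the real direction in the first case and in the imaginary direction in the second. An algorithm with few queries cannot separate the two cases, so its label map must nearly satisfy the Cauchy--Riemann equations. A discrete Caccioppoli inequality then shows that $g$ varies too slowly to be a label map. The first step is a query analogue of the fact, due to Johnson and Williams \cite{JW}, that commutator Lipschitz functions of normal operators are complex differentiable.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects facts about matrix pairs and block-encodings. Section~\ref{sec:complex} contains the algorithm for complex spectra, and Section~\ref{sec:real} the faster algorithm for real spectra. The lower bounds are proved in Section~\ref{sec:lower}.

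{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ for the trace norm. Trace distance is half the trace norm of the difference. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. For $z=x+iy$, we put $\dbar=(\partial_x+i\partial_y)/2$ and $\dd^2z=\dd x\,\dd y$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of the logarithms of their argument and of $1/\delta$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generalized eigenvalue problem}

Throughout, $\|A\|\le\alpha_A$, $\|B\|\le\alpha_B$, and $E,F$ satisfy (\ref{eq:diag}) and (\ref{eq:scale}). Note that $|b_j|\le1$ for all $j$.

\begin{prop}\label{prop:K}
The following statements hold.
\begin{enumerate}
\item[(i)] $\|F\|\le(\alpha/\rho)\|E\|$ and $\|E^{-1}\|\le(\alpha/\rho)\|F^{-1}\|$. Hence $1\le\kappa_E\le\alpha K_E/\rho$.
\item[(ii)] If $B$ is invertible, then $K_E\le\|E\|\,\|(BE)^{-1}\|\le\kappa_E\|B^{-1}\|$.
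\item[(iii)] If $A$ is Hermitian and $B$ is positive definite, then the pair is diagonalizable with real spectrum, and $K_E\le\|B^{-1}\|$ for a suitable $E$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\Pi$ be the diagonal projector onto the indices with $|\lambda_j|\le4\rho$. By (\ref{eq:scale}), we have $I=\diag(b_j)\Pi+\diag(a_j)(I-\Pi)/(4\rho)$. Therefore
\[
F=BE\Pi+\frac{AE(I-\Pi)}{4\rho},\qquad E^{-1}=\Pi F^{-1}B+\frac{(I-\Pi)F^{-1}A}{4\rho},
\]
which gives (i). Part (ii) follows from $F^{-1}=\diag(b_j)(BE)^{-1}$. For (iii), take $E=B^{-1/2}U$, where the unitary $U$ diagonalizes $B^{-1/2}AB^{-1/2}$. Then $\|E\|=\|(BE)^{-1}\|=\|B^{-1}\|^{1/2}$.
\end{proof}

The target vector can be much shorter than $\ket\phi$, so we will measure all errors relative to its length. Let $\beta=(\beta_j)$. We have $\Psi=(I\otimes E)\sum_j\beta_jg(\lambda_j)\otimes\ket j$, and the sum has norm $\|\beta\|$. Thus $\|\Psi\|\ge\|\beta\|/\|E^{-1}\|$, and
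\begin{equation}\label{eq:rel}
1\le\|E\|\,\|\beta\|\le\kappa\|\Psi\|.
\end{equation}
We will also use that the states defined by two nonzero vectors $\Psi,\widehat\Psi$ have trace distance at most $\|\Psi-\widehat\Psi\|/\|\Psi\|$. Indeed, their trace distance is the sine of the angle between the two lines.

\subsection{Block-encoding}

\begin{defn}
A unitary $U$ is an $\alpha_M$-block-encoding of $M$ if $(\bra0\otimes I)U(\ket0\otimes I)=M/\alpha_M$.
\end{defn}

A \emph{query} is one use of the block-encoding of $A$ or $B$, or of the unitary that prepares $\ket\phi$. Inverses and controlled versions are allowed. We denote the costs of these three unitaries by $T_A,T_B,T_{\rm in}$, and take each to be at least the number of qubits it acts on.

We use the standard rules of \cite{GSLW}. Block-encodings of several matrices give a block-encoding of their product or of a linear combination, with one use of each. Normalizations multiply in a product, and they add with the absolute values of the coefficients in a linear combination. We also need the optimal quantum linear solver.

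\begin{lem}[Costa et al.\ \cite{costa}]\label{lem:qlsa}
Suppose we have an $\alpha_M$-block-encoding of an invertible matrix $M$, a bound $\nu\ge\|M^{-1}\|$, and a unitary that prepares $\b/\|\b\|$. Put $\x=M^{-1}\b$ and let $0<\delta\le1/2$. There is a procedure that succeeds with constant probability, signals its success, and then returns a state within trace distance $\delta$ of $\x/\|\x\|$. It uses the two unitaries $O(\alpha_M\nu\log(1/\delta))$ times. The number of other gates per use is linear in the number of qubits, up to logarithmic factors.
\end{lem}

\begin{rem}\label{rem:post}
Suppose that one block $\x'$ of $\x$ satisfies $\|\x'\|\ge\|\x\|/2$. Run the solver with error a small constant multiple of $\delta$, measure the block index, and repeat at most $O(\log(1/\delta))$ times. This gives a state within trace distance $\delta/2$ of $\x'/\|\x'\|$, using the two unitaries $O(\alpha_M\nu\log^2(1/\delta))$ times in the worst case.
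\end{rem}

\section{Quantum area integral method for GEPs}\label{sec:complex}

We begin by fixing the label map. Let $c(x)=\cos(\pi x/2)$ for $|x|\le1$, and $c(x)=0$ otherwise. With $N=\lceil2\rho/\epsilon\rceil$, define
\begin{equation}\label{eq:label}
v(x)=\sum_{k=-N}^{N}c(2x/\epsilon-k)\ket k,\qquad g(x+iy)=v(x)\otimes v(y).
\end{equation}
The basis state $\ket k\ket l$ stands for $\epsilon(k+il)/2$. At most two entries of $v(x)$ are nonzero, and they are the cosine and sine of one angle. Hence $\|v(x)\|\le1$, with equality for $|x|\le\rho$, and $\|v'(x)\|\le\pi/\epsilon$ almost everywhere. Also, $v(x)=0$ for $|x|\ge2\rho$. So $g$ is an $\epsilon$-label map on the disc $|\lambda|\le\rho$. It is Lipschitz on $\C$, and
\begin{equation}\label{eq:gprop}
g=0\ \text{ outside }\ \Omega:=\{x+iy:|x|,|y|\le2\rho\},\qquad \|\dbar g\|\le\pi/\epsilon\ \text{ a.e.}
\end{equation}

The Cauchy--Pompeiu formula states that
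\[
g(\lambda)=-\frac1\pi\int_\Omega\frac{\dbar g(z)}{z-\lambda}\,\dd^2z.
\]
It is usually given for compactly supported smooth functions, and it extends to compactly supported Lipschitz functions by mollification. Put
\[
X(z)=zB-A=F\Lambda(z)E^{-1},\qquad\Lambda(z)=\diag(zb_j-a_j).
\]
Since $b_j=1$ whenever $\beta_j\ne0$, we have $B\ket\phi=F\beta$ and $X(z)^{-1}B\ket\phi=\sum_j\beta_j(z-\lambda_j)^{-1}\ket{E_j}$. It follows that
\begin{equation}\label{eq:area}
\Psi=-\frac1\pi\int_\Omega\dbar g(z)\otimes X(z)^{-1}B\ket\phi\,\dd^2z.
\end{equation}
The algorithm evaluates this integral.

\subsection{Regularized approximation}

For $s>0$, define the regularized inverse
\[
R_s(z)=X(z)^\dagger\big(X(z)X(z)^\dagger+s^2\big)^{-1}.
\]
We use it at the level $s=\eta$, where $\eta\in(0,\alpha/5)$ is determined by
\begin{equation}\label{eq:eta}
16\pi\,\eta L\,\kappa K=\epsilon\delta,\qquad L:=\ln(9\alpha/\eta).
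\end{equation}
To see that $\eta$ exists, put $Z=\alpha\kappa K/(\epsilon\delta)$. Proposition~\ref{prop:K}(i) gives $Z\ge2$. The function $x\ln(9/x)$ increases on $(0,1/5]$ from $0$ to a value above $1/2$, so it takes the value $1/(16\pi Z)$ exactly once there. Moreover,
\begin{equation}\label{eq:etasize}
\alpha/\eta=16\pi ZL=O(Z\log Z).
\end{equation}

Divide $\Omega$ into $P$ equal squares of side $d=4\rho/\sqrt P$, where $P$ is the least power of $4$ for which
\begin{equation}\label{eq:mesh}
d\le\frac{\epsilon\delta\eta^2}{128\alpha^2\kappa}.
\end{equation}
Then $\log P=O(\log Z)$ and $d\le\eta\rho/(4\alpha)$. Let $z_p$ be the centre of the $p$-th square, and let $g_p$ be the mean of $\dbar g$ over that square. Our approximation of (\ref{eq:area}) is
\begin{equation}\label{eq:hatPsi}
\widehat\Psi=-\frac{d^2}\pi\sum_pg_p\otimes R_\eta(z_p)B\ket\phi.
\end{equation}

To obtain $R_\eta$ without squaring the condition number, we double the dimension. Let
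\[
H(z)=\begin{bmatrix}X(z)&\eta I\\-\eta I&X(z)^\dagger\end{bmatrix},\qquad J=\begin{bmatrix}I\\0\end{bmatrix}.
\]
Direct multiplication gives
\begin{equation}\label{eq:HH}
HH^\dagger=\begin{bmatrix}XX^\dagger+\eta^2&0\\0&X^\dagger X+\eta^2\end{bmatrix},\qquad
H^\dagger H=\begin{bmatrix}X^\dagger X+\eta^2&0\\0&XX^\dagger+\eta^2\end{bmatrix}.
\end{equation}
Hence $\|H^{-1}\|\le1/\eta$ and $J^\dagger H^{-1}J=R_\eta$. Define
\[
\cH=\sum_p\ket p\bra p\otimes H(z_p),\qquad
V=\frac1{\sqrt P}\sum_p\ket p\otimes J,\qquad
W=\frac{\epsilon}{\pi\sqrt P}\sum_pg_p\bra p\otimes J^\dagger.
\]
The map $V$ is an isometry, and $\|W\|\le1$ because $\|g_p\|\le\pi/\epsilon$. Since $Pd^2=16\rho^2$,
\begin{equation}\label{eq:WHV}
W\cH^{-1}VB\ket\phi=-\frac{\epsilon}{16\rho^2}\,\widehat\Psi.
\end{equation}
Finally, set $\Gamma=\sqrt{4\pi L}\geq 1$ and $\gamma=\alpha\epsilon/(4\rho\Gamma\kappa)\le\alpha$. The linear system we solve is
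\begin{equation}\label{eq:system}
M\begin{bmatrix}\x_0\\\x_1\\\x_2\end{bmatrix}=\begin{bmatrix}\alpha\ket\phi\\0\\0\end{bmatrix},\qquad
M=\begin{bmatrix}\alpha I&0&0\\-4\rho VB&\cH&0\\0&\alpha W&\gamma I\end{bmatrix}.
\end{equation}
Its second row applies all the regularized inverses, and its third row sums them.

\subsection{Analysis of the error and condition number}

The whole analysis rests on the following estimate.

\begin{lem}[Averaging]\label{lem:avg}
Let $0<s\le\alpha/5$ and $\ell(s)=2\pi\ln(3\alpha/s)$. Then
\begin{align}
\int_\Omega\big(X(z)^\dagger X(z)+s^2\big)^{-1}\,\dd^2z&\preceq\ell(s)K^2I,\label{eq:avg1}\\
\int_\Omega F^\dagger\big(X(z)X(z)^\dagger+s^2\big)^{-1}F\,\dd^2z&\preceq\ell(s)\|E\|^2I.\label{eq:avg2}
\end{align}
For $s=\eta$, both bounds also hold for the Riemann sums $d^2\sum_p$ at the points $z_p$, with $\Gamma^2$ in place of $\ell(s)$.
\end{lem}

\begin{proof}
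Put $\sigma=s\rho/\alpha$ and $|\Lambda|^2=\Lambda^\dagger\Lambda$. By Proposition~\ref{prop:K}(i),
\begin{align*}
E^\dagger(X^\dagger X+s^2)E&=\Lambda^\dagger F^\dagger F\Lambda+s^2E^\dagger E\succeq\|F^{-1}\|^{-2}\big(|\Lambda|^2+\sigma^2\big),\\
F^{-1}(XX^\dagger+s^2)(F^{-1})^\dagger&=\Lambda(E^\dagger E)^{-1}\Lambda^\dagger+s^2(F^\dagger F)^{-1}\succeq\|E\|^{-2}\big(|\Lambda|^2+\sigma^2\big).
\end{align*}
Inversion reverses the order of positive definite matrices, so
\begin{align*}
(X^\dagger X+s^2)^{-1}&\preceq\|F^{-1}\|^2\,E\big(|\Lambda|^2+\sigma^2\big)^{-1}E^\dagger,\\
F^\dagger(XX^\dagger+s^2)^{-1}F&\preceq\|E\|^2\big(|\Lambda|^2+\sigma^2\big)^{-1}.
\end{align*}
On the right, only the diagonal matrix depends on $z$. It therefore suffices to show that each function $h_j(z)=(|zb_j-a_j|^2+\sigma^2)^{-1}$ has integral at most $\ell(s)$ over $\Omega$.

If $|\lambda_j|\le4\rho$, then $h_j$ is a decreasing function of $|z-\lambda_j|$. Its integral can only grow if we replace $\Omega$ by the disc of area $16\rho^2$ centred at $\lambda_j$. Hence
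\[
\int_\Omega h_j\,\dd^2z\le\pi\ln\Big(1+\frac{16\rho^2}{\pi\sigma^2}\Big)\le\pi\ln\frac{9\alpha^2}{s^2}=\ell(s).
\]
Otherwise $|zb_j-a_j|\ge4\rho-2\sqrt2\rho\ge\rho$ on $\Omega$, and the integral is at most $16\le2\pi\ln15\le\ell(s)$.

For $s=\eta$ we have $d\le\sigma/4$. The function $h_j^{-1/2}$ is $1$-Lipschitz and at least $\sigma$. So $h_j(z_p)\le(5/4)^2h_j(z)$ for every $z$ in the $p$-th square, and $d^2\sum_ph_j(z_p)\le2\ell(\eta)\le\Gamma^2$.
\end{proof}

\begin{prop}[Error analysis]\label{prop:error}
We have $\|\Psi-\widehat\Psi\|\le\delta\|\Psi\|/4$.
\end{prop}

\begin{proof}
Let $\Psi_\eta$ be the integral (\ref{eq:area}) with $R_\eta(z)$ in place of $X(z)^{-1}$. For all but finitely many $z$, the matrix $X=X(z)$ is invertible, and $R_s\to X^{-1}$ as $s\to0$. Differentiating in $s$ gives
\begin{align*}
X^{-1}-R_\eta&=\int_0^\eta2sX^\dagger(XX^\dagger+s^2)^{-2}\,\dd s\\
&=\int_0^\eta(X^\dagger X+s^2)^{-1/2}\,(2sR_s)\,(XX^\dagger+s^2)^{-1/2}\,\dd s.
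\end{align*}
The singular values of $2sR_s$ have the form $2sx/(x^2+s^2)$, so $\|2sR_s\|\le1$. Let $\xi$ be a unit vector. We apply (\ref{eq:gprop}), then the Cauchy--Schwarz inequality in $z$, and then Lemma~\ref{lem:avg}:
\begin{align*}
|\xi^\dagger(\Psi-\Psi_\eta)|
&\le\frac1\epsilon\int_0^\eta\!\!\int_\Omega\big\|\big(I\otimes(X^\dagger X+s^2)^{-1/2}\big)\xi\big\|\,\big\|(XX^\dagger+s^2)^{-1/2}F\beta\big\|\,\dd^2z\,\dd s\\
&\le\frac{K\|E\|\,\|\beta\|}\epsilon\int_0^\eta\ell(s)\,\dd s.
\end{align*}
The last integral equals $2\pi\eta\ln(3e\alpha/\eta)\le2\pi\eta L$. By (\ref{eq:rel}) and (\ref{eq:eta}), we obtain $\|\Psi-\Psi_\eta\|\le\delta\|\Psi\|/8$.

It remains to bound the effect of the mesh. The vector $\widehat\Psi$ arises from $\Psi_\eta$ when $R_\eta(z)$ is replaced by $R_\eta(z_p)$ on the $p$-th square. On that square,
\[
\|R_\eta(z)-R_\eta(z_p)\|\le\|H(z)^{-1}-H(z_p)^{-1}\|\le\alpha_Bd/\eta^2.
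\]
By (\ref{eq:mesh}) and (\ref{eq:rel}),
\[
\|\Psi_\eta-\widehat\Psi\|\le\frac{16\rho^2}{\epsilon}\cdot\frac{\alpha_B^2d}{\eta^2}\le\frac\delta{8\kappa}\le\frac\delta8\|\Psi\|.\qedhere
\]
\end{proof}

\begin{prop}[Condition number]\label{prop:cond}
The solution $\x$ of (\ref{eq:system}) satisfies $\x_2=\Gamma\kappa\widehat\Psi$ and $\|\x_2\|\ge\|\x\|/2$. Moreover, $\|M^{-1}\|\le9/\eta$.
\end{prop}

\begin{proof}
Forward substitution and (\ref{eq:WHV}) give
\[
\x_0=\ket\phi,\qquad\x_1=4\rho\,\cH^{-1}VF\beta,\qquad\x_2=-\frac\alpha\gamma W\x_1=\Gamma\kappa\widehat\Psi.
\]
Write $X_p=X(z_p)$. By (\ref{eq:HH}), the discrete form of (\ref{eq:avg2}), and (\ref{eq:rel}),
\[
\|\x_1\|^2=d^2\sum_p\beta^\dagger F^\dagger(X_pX_p^\dagger+\eta^2)^{-1}F\beta\le\Gamma^2\|E\|^2\|\beta\|^2\le\Gamma^2\kappa^2\|\Psi\|^2.
\]
Also $\|\x_0\|=1\le\Gamma\kappa\|\Psi\|$, while Proposition~\ref{prop:error} gives $\|\x_2\|\ge\frac78\Gamma\kappa\|\Psi\|$. Thus $\|\x_2\|^2/\|\x\|^2\ge49/177>1/4$.

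Next, put $C=4\rho VB/\alpha$ and $Y=(\alpha/\gamma)W\cH^{-1}$. Then $\|C\|\le4$, and
\[
M^{-1}=\begin{bmatrix}\alpha^{-1}I&0&0\\\cH^{-1}C&\cH^{-1}&0\\-YC&-Y&\gamma^{-1}I\end{bmatrix}.
\]
To bound $Y$, we use (\ref{eq:HH}), the inequality $g_pg_p^\dagger\preceq(\pi/\epsilon)^2I$, and the discrete form of (\ref{eq:avg1}):
\[
(W\cH^{-1})(W\cH^{-1})^\dagger=\frac{\epsilon^2}{\pi^2P}\sum_pg_pg_p^\dagger\otimes(X_p^\dagger X_p+\eta^2)^{-1}\preceq\frac{\Gamma^2K^2}{16\rho^2}I.
\]
Together with (\ref{eq:eta}), this yields
\[
\|Y\|\le\frac{\Gamma^2\kappa K}\epsilon=\frac\delta{4\eta}.
\]
Since $\rho/\alpha\le K$, we also have $\gamma^{-1}\le4\Gamma\kappa K/\epsilon\le1/\eta$. Finally, $\alpha^{-1}$ and $\|\cH^{-1}\|$ are at most $1/\eta$. The norms of the six blocks therefore add up to at most $9/\eta$.
\end{proof}

\begin{prop}[Block-encoding of $M$]\label{prop:BE}
An $O(\alpha)$-block-encoding of $M$ can be built with $O(1)$ queries to $A$ and $B$. It can be implemented to error $\varepsilon'$ in time $(T_A+T_B)\,{\rm polylog}(Z/\varepsilon')$.
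\end{prop}

\begin{proof}
We store the block index in a separate register, and pad $M$ with $\alpha I$ on unused basis states. Then $M$ is a sum of a constant number of terms, each restricted to a block that is easy to recognize.

The scalar terms have coefficients $\alpha$, $\eta$ and $\gamma$, all at most $\alpha$. The remaining terms of $\cH$ are $\diag(z_p)\otimes B$, $I\otimes A$ and their adjoints. Since $|z_p|\le3\rho$, controlled rotations and phases give a $3\rho$-block-encoding of $\diag(z_p)$. These terms thus have normalization $3\rho\alpha_B$ or $\alpha_A$. The isometry $V$ consists of Hadamard gates, so $4\rho VB$ has normalization $4\rho\alpha_B$.

For $W$, we prepare, controlled on $p$, a unit vector whose flagged component is $(\epsilon/\pi)g_p$. We then apply Hadamard gates to the register of $p$, and select the outcome $0$ on that register and on the doubling qubit. This is a $1$-block-encoding of $W$. Since $d\le\epsilon/2$, the vector $g_p$ has $O(1)$ nonzero entries. Their positions follow from $z_p$, and their values are elementary trigonometric integrals. So the preparation takes ${\rm polylog}(Z/\varepsilon')$ gates.

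The linear combination of all these terms has normalization $O(\alpha)$.
\end{proof}

\subsection{Main result}

\begin{thm}\label{thm:main}
Let $(A,B)$ be a diagonalizable pair, given by an $\alpha_A$-block-encoding of $A$ and an $\alpha_B$-block-encoding of $B$. Suppose that bounds $\kappa\ge\kappa_E$ and $K\ge K_E$ are known, and let
\[
Z=\frac{(\alpha_A+\rho\alpha_B)\,\kappa K}{\epsilon\delta}.
\]
Then Problem~\ref{prob} can be solved with the label map (\ref{eq:label}) using
\[
O\big(Z\log Z\,\log^2(1/\delta)\big)
\]
queries, and in time $\widetilde O\big(Z\,(T_{\rm in}+T_A+T_B)\big)$. If $B$ is invertible, any $K\ge\kappa_E\|B^{-1}\|$ may be used.
\end{thm}

\begin{proof}
By Propositions \ref{prop:cond} and \ref{prop:BE}, Remark~\ref{rem:post} applies to (\ref{eq:system}) with $\alpha_M=O(\alpha)$, $\nu=9/\eta$ and $\x'=\x_2$. It gives a state within trace distance $\delta/2$ of $\widehat\Psi/\|\widehat\Psi\|$, using $O((\alpha/\eta)\log^2(1/\delta))$ queries. By (\ref{eq:etasize}), this is the stated number. By Proposition~\ref{prop:error}, the state $\widehat\Psi/\|\widehat\Psi\|$ is within trace distance $\delta/4$ of the target. Choosing $\varepsilon'=1/{\rm poly}(Z)$ keeps the accumulated gate error below $\delta/4$. The last claim is Proposition~\ref{prop:K}(ii).
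\end{proof}

\begin{algo}[Quantum GEP with complex spectrum]\mbox{}\\
{\bf Input:} block-encodings of $A$ and $B$, a unitary preparing $\ket\phi$, and the numbers $\rho,\kappa,K,\epsilon,\delta$.\\
{\bf Output:} a state within trace distance $\delta$ of $\Psi/\|\Psi\|$.
\begin{enumerate}
\item Compute $\eta$ from (\ref{eq:eta}) and the mesh from (\ref{eq:mesh}).
\item Block-encode $M$ as in Proposition~\ref{prop:BE}.
\item Apply the solver of Lemma~\ref{lem:qlsa} to (\ref{eq:system}), and measure the block index.
\item If the solver succeeded and the index is $2$, return the label and system registers. Otherwise go back to step 3, at most $O(\log(1/\delta))$ times.
\end{enumerate}
\end{algo}

\begin{rem}
The block-encodings need not be exact. Suppose that the encoded matrices differ from $A$ and $B$ by $\varepsilon_A$ and $\varepsilon_B$ in norm. Then $M$ changes by $O(\varepsilon_A+\rho\varepsilon_B)$. Since $\|M^{-1}\|\le9/\eta$, it suffices that $\varepsilon_A+\rho\varepsilon_B$ be a small constant multiple of $\eta\delta$. The perturbed pair does not have to be diagonalizable.
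\end{rem}

\subsection{Some corollaries}

For $B=I$, Theorem~\ref{thm:main} solves the problem posed in \cite{shao} for all diagonalizable matrices, with no extra assumption on the input state.

\begin{cor}[Standard eigenvalue problem]\label{cor:standard}
Let $B=I$, let $A$ be diagonalizable with $\kappa_E\le\kappa$, and let $\rho\le\alpha_A$. Then Problem~\ref{prob} can be solved with $\widetilde O(\alpha_A\kappa^2/(\epsilon\delta))$ queries. This is optimal up to logarithmic factors when $\rho\le2\alpha_A/5$, $\epsilon\le10^{-5}\rho$, $\delta\le10^{-4}$ and $\kappa\ge6\lceil\ln(1/\delta)\rceil$.
\end{cor}

\begin{proof}
For the upper bound, take $\alpha_B=1$ and $K=\kappa$. For the lower bound, apply Theorem~\ref{thm:lower}(ii) with $K=2\kappa$ and $\alpha_B=5/2$. With these values, the instances used there to bound the queries to $A$ have $B=I$.
\end{proof}

The method also applies non-analytic functions to the eigenvalues, without a spectral gap.

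\begin{cor}[Lipschitz functions of eigenvalues]
Let $(A,B)$, $\ket\phi$ and the parameters be as in Theorem~\ref{thm:main}. Let $f:\C\to\C$ be a known function that vanishes outside $\Omega$ and has Lipschitz constant at most $1/\epsilon$. Suppose that $\Psi_f=\sum_j\beta_jf(\lambda_j)\ket{E_j}$ has norm at least a known $\theta\in(0,1]$. Then $\Psi_f/\|\Psi_f\|$ can be prepared to trace distance $\delta$ with $\widetilde O(\alpha\kappa K/(\theta\epsilon\delta))$ queries.
\end{cor}

\begin{proof}
The query bound in Theorem~\ref{thm:main} uses only that $g$ is Lipschitz and satisfies (\ref{eq:gprop}), and that $\kappa\ge1$ satisfies (\ref{eq:rel}). These conditions hold with $f$, $\Psi_f$ and $\kappa/\theta$ in place of $g$, $\Psi$ and $\kappa$, because $\|E\|\,\|\beta\|\le\kappa_E$.
\end{proof}

\section{A faster algorithm for real spectra}\label{sec:real}

When the spectrum is real, we can follow \cite{SL} and Fourier transform a history state of the equation $B\x'=iA\x$. We discretize by the Crank--Nicolson rule, whose step is a Cayley transform and preserves the modulus of every eigencomponent exactly. We also taper the history by a Gaussian window, which is a standard way to suppress the tails in phase estimation.

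\begin{thm}\label{thm:real}
Let $(A,B)$ be a diagonalizable pair whose finite eigenvalues are all real, and suppose that a bound $K\ge K_E$ is known. Then Problem~\ref{prob} can be solved, with a label map on $[-\rho,\rho]$, using
\[
O\Big(\frac{\alpha K}\epsilon\,\log\frac{\alpha K}{\epsilon\delta}\,\log^2\frac1\delta\Big)
\]
queries, and in time $\widetilde O\big(\alpha K(T_{\rm in}+T_A+T_B)/\epsilon\big)$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:K}(i), we may take $\kappa=\alpha K/\rho$. Put
\[
C_\pm=\rho B\pm iA=F\diag(\rho b_j\pm ia_j)E^{-1},\qquad U=C_-^{-1}C_+.
\]
The numbers $a_j,b_j$ are real, and $|\rho b_j\pm ia_j|\ge\rho$ by (\ref{eq:scale}). So $E^{-1}UE$ is diagonal and unitary, and for all $l\in\Z$,
\begin{equation}\label{eq:powers}
\|U^lC_\pm^{-1}\|\le K/\rho,\qquad\|U^l\|/\alpha\le\kappa_E/\alpha\le K/\rho.
\end{equation}
For finite $\lambda_j$ we have $U\ket{E_j}=e^{i\theta(\lambda_j)}\ket{E_j}$, where $\theta(\lambda)=2\arctan(\lambda/\rho)$. Choose
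\begin{equation}\label{eq:window}
\zeta=\frac\epsilon{2\rho},\qquad p=\Big\lceil\frac4\zeta\ln\frac{256\kappa}{\zeta\delta}\Big\rceil,\qquad w_l=e^{-\zeta l^2/(2p)}.
\end{equation}
Consider the linear system in $\y_{-p},\dots,\y_p$ that consists of $\alpha\y_0=\alpha\ket\phi$ and
\[
C_-\y_l-\frac{w_l}{w_{l-1}}C_+\y_{l-1}=0,\qquad C_+\y_{-l}-\frac{w_l}{w_{l-1}}C_-\y_{1-l}=0\qquad(1\le l\le p).
\]
Its solution is $\y_l=w_lU^l\ket\phi$. The ratios $w_l/w_{l-1}$ lie in $(0,1]$ and are easy to compute. So the coefficient matrix has an efficient $O(\alpha)$-block-encoding with $O(1)$ queries.

For a general right-hand side $(\b_l)$, the solution for $l\ge0$ is
\[
\y_l=\frac{w_l}\alpha U^l\b_0+\sum_{k=1}^l\frac{w_l}{w_k}U^{l-k}C_-^{-1}\b_k.
\]
For $l<0$ the analogous formula holds with $U^{-1}$ and $C_+$. By (\ref{eq:powers}), every block of the inverse matrix has norm at most $K/\rho$. The inverse therefore has norm at most $(2p+1)K/\rho$. By Remark~\ref{rem:post}, we can prepare the state of $\sum_lw_l\ket l\otimes U^l\ket\phi$ to trace distance $\delta/2$ with the stated number of queries.

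We now apply the inverse Fourier transform on $\Z_{2p+1}$ to the first register. The result is proportional to $\widehat\Psi=\sum_j\beta_j\hat g(\lambda_j)\otimes\ket{E_j}$, where $\hat g(\lambda)$ is the normalized transform of the sequence $(w_le^{il\theta(\lambda)})_{|l|\le p}$. Appendix~\ref{app:window} gives an $\epsilon$-label map $g$ with $\|g(\lambda)-\hat g(\lambda)\|\le\delta/(4\kappa)$ on $[-\rho,\rho]$. By (\ref{eq:rel}),
\[
\|\Psi-\widehat\Psi\|\le\|E\|\,\|\beta\|\,\frac\delta{4\kappa}\le\frac\delta4\|\Psi\|.
\]
The remaining $\delta/4$ covers the gate errors, as before.
\end{proof}

\begin{cor}[Symmetric GEP]
If $A$ is Hermitian, $B$ is positive definite, and $\|B^{-1}\|$ is known up to a constant factor, then Problem~\ref{prob} can be solved with $\widetilde O((\alpha_A+\rho\alpha_B)\|B^{-1}\|/\epsilon)$ queries.
\end{cor}

This follows from Proposition~\ref{prop:K}(iii), and it saves the factor $\kappa_E=\sqrt{\kappa_B}$ in (\ref{eq:SL}). The saving comes from bounding $U^lC_\pm^{-1}$ as a single operator. For eigenvalue estimation in the symmetric case, see also \cite{low}. For $B=I$, Theorem~\ref{thm:real} gives the known bound $\widetilde O(\alpha_A\kappa/\epsilon)$ of \cite{SL,LS1}.

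\section{Lower bounds for the generalized eigenvalue problem}\label{sec:lower}

Fix $n\ge3$ and the parameters $\alpha_A,\alpha_B,\rho,\kappa,K,\epsilon,\delta$. An algorithm is a quantum circuit, with measurements deferred, that must work for all instances obeying these bounds and for all block-encodings of them. Let $Q_A$ and $Q_B$ be its numbers of queries to $A$ and $B$. We assume
\begin{equation}\label{eq:range}
K\min\{\alpha_A,\rho\alpha_B\}\ge5\kappa\rho.
\end{equation}
To interpret this, think of $K/\kappa$ as $\|B^{-1}\|$. Up to the factor $5$, (\ref{eq:range}) then says that $\alpha_B\|B^{-1}\|\ge1$, which always holds, and that $\rho$ does not exceed the trivial eigenvalue bound $\alpha_A\|B^{-1}\|$.

\begin{thm}\label{thm:lower}
Assume (\ref{eq:range}). The following bounds hold for every $\epsilon$-label map. They hold even if $\ket\phi$ is known, $\|B^{-1}\|\le K/\kappa$, and all eigenvalues have modulus at most $\rho$.
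\begin{enumerate}
\item[(i)] Let $\kappa\ge3$, $\epsilon\le\rho/(32\kappa)$ and $\delta\le1/3$. Every algorithm that solves Problem~\ref{prob} for real spectra has
\[
Q_A=\Omega(\alpha_AK/\epsilon),\qquad Q_B=\Omega(\rho\alpha_BK/\epsilon).
\]
\item[(ii)] Let $\epsilon\le10^{-5}\rho$, $\delta\le10^{-4}$ and $\kappa\ge6\lceil\ln(1/\delta)\rceil$. Every algorithm that solves Problem~\ref{prob} for complex spectra has
\[
Q_A=\Omega\Big(\frac{\alpha_A\,\kappa K}{\epsilon\delta\log^2(1/\delta)}\Big),\qquad
Q_B=\Omega\Big(\frac{\rho\alpha_B\,\kappa K}{\epsilon\delta\log^2(1/\delta)}\Big).
\]
\end{enumerate}
\end{thm}

We assume no continuity of the label map. We use only that its values are unit vectors, and that $g(\lambda)\perp g(\lambda')$ when $|\lambda-\lambda'|>2\epsilon$.

\subsection{The hard instances}

Let $S_c\subset\C$ be the closed axis-parallel square with centre $\rho/2$ and half-side $c\rho$. For $\mu\in S_{1/8}$, $0<s\le\rho/16$ and $|t|\le s$, put
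\[
N_t=s\ket1\bra2+t\ket2\bra1,\qquad b=2\kappa/K,
\]
where $\ket0,\ket1,\ket2$ are three basis vectors of $\C^n$. We use one family of pairs for each oracle:
\begin{align*}
\text{(a)}\quad&A=b(\mu I+N_t),\quad B=bI, &&Q:=Q_A,\quad\alpha_*:=\alpha_A;\\
\text{(b)}\quad&A=b\mu I,\quad B=b(I+N_t/\mu)^{-1},&&Q:=Q_B,\quad\alpha_*:=\rho\alpha_B.
\end{align*}
In both families $B^{-1}A=\mu I+N_t$. We have $3\rho/8\le|\mu|\le2\rho/3$ and $\|N_t/\mu\|\le1/6$. With (\ref{eq:range}), this gives
\[
\|A\|\le b\rho\le\alpha_A/2,\qquad\|B\|\le6b/5\le\alpha_B/2,\qquad\|B^{-1}\|\le7/(6b)\le K/\kappa.
\]

Write $t=u^2/s$ with $u\neq0$. The vectors $s\ket1\pm u\ket2$ are eigenvectors with eigenvalues $\mu\pm u$, and the remaining basis vectors have eigenvalue $\mu$. With unit columns, $\kappa_E=s/|u|$. So by Proposition~\ref{prop:K}(ii), the instance obeys all the promises whenever
\begin{equation}\label{eq:valid}
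s/\kappa\le|u|\le s.
\end{equation}

The next lemma is an analytic form of the hybrid argument \cite{BBBV}. It plays the role that low-degree polynomials play in \cite{BBCMW}.

\begin{lem}\label{lem:analytic}
Fix one of the two families, and fix $\mu$, $s$ and $\ket\phi$. Let $0<\tau\le s$, and suppose that
\begin{equation}\label{eq:few}
Q\le\frac{\alpha_*K}{800\,\kappa\tau}.
\end{equation}
For suitable block-encodings, the output density matrix $\varrho(t)$, $t\in[-\tau,\tau]$, extends to an analytic function on the closed complex disc $|t|\le\tau$. On this disc, $\|\varrho(t)-\varrho(0)\|_1\le1/20$.
\end{lem}

\begin{proof}
Let $C(t)$ be $A/\alpha_A$ in family (a), and $B/\alpha_B$ in family (b). The other matrix does not depend on $t$, and we fix a block-encoding of it. On the disc, $C(t)$ is analytic, $\|C(t)\|\le1/2$, and
\[
\|C(t)-C(0)\|\le\xi:=4b\tau/\alpha_*.
\]
In family (b) this follows from the resolvent identity and $(6/5)^2(8/3)<4$. Condition (\ref{eq:few}) says that $Q\xi\le1/100$.

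Put $C^\sharp(t)=C(\bar t)^\dagger$, which is also analytic, and define
\[
O(t)=\begin{bmatrix}C&(I-CC^\sharp)^{1/2}\\(I-C^\sharp C)^{1/2}&-C^\sharp\end{bmatrix},
\]
with the square roots given by their power series. For real $t$, this is a unitary block-encoding. The power series shows that $Y\mapsto(I-Y)^{1/2}$ is $1$-Lipschitz on $\|Y\|\le1/4$. The products $CC^\sharp$ and $C^\sharp C$ differ from their values at $0$ by at most $\xi$. Hence $\|O(t)-O(0)\|\le2\xi$. The same bound holds for $O(\bar t)^\dagger$, which continues the inverse query, and for the controlled versions.

Substituting these matrices into the circuit gives an analytic vector $\psi(t)$ with $\|\psi(t)-\psi(0)\|\le(1+2\xi)^Q-1$. Let $\varrho(t)$ be the partial trace of $\psi(t)\psi(\bar t)^\dagger$ over the workspace. It is analytic, it equals the output for real $t$, and
\[
\|\varrho(t)-\varrho(0)\|_1\le(1+2\xi)^{2Q}-1\le e^{1/25}-1<1/20.\qedhere
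\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Take $\mu=\rho/2$, $s=2\kappa\epsilon$, $\ket\phi=\ket2$ and $\tau=18\epsilon/\kappa\le s$. The values $u=2\epsilon$ and $u=6\epsilon$ satisfy (\ref{eq:valid}), give real spectra, and have $0<t\le\tau$. The input involves the eigenvalues $\mu\pm2\epsilon$ in one instance and $\mu\pm6\epsilon$ in the other. So the two targets are orthogonal, and the outputs have trace distance at least $1-2\delta\ge1/3$. By Lemma~\ref{lem:analytic}, (\ref{eq:few}) fails. Thus $Q>\alpha_*K/(14400\,\epsilon)$ in both families.
\end{proof}

\subsection{Complex spectra}

Assume the hypotheses of part (ii), and choose
\begin{equation}\label{eq:choice}
k=\lceil\ln(1/\delta)\rceil,\qquad s=10^4\epsilon\delta,\qquad r=\frac s\kappa,\qquad h=\frac{s}{\kappa^2},\qquad\tau=32k^2h.
\end{equation}
Then $s\le\epsilon$. Since $\kappa\ge6k$, we also have $\tau\le s$ and $4kr\le s$. Define the difference operators
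\[
D_ug(\mu)=\frac{g(\mu+u)-g(\mu-u)}{2u},\qquad\Delta_m=D_{mr}-D_{imr}.
\]
The operator $\Delta_m$ is a discrete version of $2\dbar$. Let
\[
\cU=\big\{mr,\ imr\ :\ m\in\{1,4,8,\dots,4k\}\big\}.
\]
This set has $2k+2$ elements. Each of them satisfies (\ref{eq:valid}), and the corresponding values $t=\pm m^2h$ are real and lie in $[-\tau,\tau]$.

\begin{lem}[Approximate Cauchy--Riemann equation]\label{lem:CR}
Suppose that an algorithm with label map $g$ solves Problem~\ref{prob}, and that (\ref{eq:few}) holds in one of the two families. Then for every $\mu\in S_{1/8}$,
\begin{equation}\label{eq:CR}
\|\Delta_1g(\mu)\|\le\sum_{l=1}^k\frac{\|\Delta_{4l}g(\mu)\|}{8l^2}+27\delta\Big(\frac1s+\sum_{u\in\cU}\|D_ug(\mu)\|\Big).
\end{equation}
\end{lem}

\begin{proof}
Fix $\mu$. Let $\omega=\max\{1,\max_{u\in\cU}s\|D_ug(\mu)\|\}$, and take $\ket\phi$ proportional to $\omega\ket0+\ket2$. The component $\ket0$ serves as a reference for phase and scale. We have
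\[
\ket2=\frac{(s\ket1+u\ket2)-(s\ket1-u\ket2)}{2u}.
\]
So for $u\in\cU$, the target at $t=u^2/s$ is proportional to
\[
\Psi_u=\omega\,g(\mu)\otimes\ket0+sD_ug(\mu)\otimes\ket1+\frac{g(\mu+u)+g(\mu-u)}2\otimes\ket2,
\]
and $\|\Psi_u\|^2\le3\omega^2$.

\emph{Step 1: reading off the difference quotient.} With $\varrho(t)$ from Lemma~\ref{lem:analytic} and $v_0=g(\mu)\otimes\ket0$, put
\[
q(t)=v_0^\dagger\varrho(t)v_0,\qquad{\bf p}(t)=(I\otimes\bra1)\varrho(t)v_0.
\]
For a traceless Hermitian matrix, the operator norm is at most half the trace norm. So at $t=u^2/s$, these two quantities are within $\delta$ of their ideal values
\[
q_u=\frac{\omega^2}{\|\Psi_u\|^2}\ge\frac13,\qquad{\bf p}_u=q_u\,\frac{sD_ug(\mu)}\omega.
\]
By Lemma~\ref{lem:analytic}, on the whole disc $|t|\le\tau$ we have $|q(t)|\ge\frac13-\delta-\frac1{10}\ge\frac15$ and $\|{\bf p}(t)\|\le\frac{21}{20}$. Hence $f(t)=\omega{\bf p}(t)/(sq(t))$ is analytic there, and $\|f(t)\|\le6\omega/s$. Since $\|{\bf p}_u/q_u\|\le1$, at $t=u^2/s$ we get
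\begin{equation}\label{eq:nodes}
\|f(t)-D_ug(\mu)\|\le\frac\omega s\cdot\frac{\|{\bf p}(t)-{\bf p}_u\|+|q(t)-q_u|}{|q(t)|}\le\frac{10\delta\omega}s.
\end{equation}

\emph{Step 2: interpolation.} The function $(h/t)(f(t)-f(-t))$ is analytic and even. It therefore equals $\Phi(t^2/h^2)$ for an analytic function $\Phi$. Put $y_l=(4l)^4$. The domain of $\Phi$ is the disc $|y|\le(\tau/h)^2=4y_k$, and on its boundary $\|\Phi\|\le12h\omega/(\tau s)\le\omega/s$. By (\ref{eq:nodes}),
\begin{equation}\label{eq:Phi}
\Big\|\Phi(m^4)-\frac{\Delta_mg(\mu)}{m^2}\Big\|\le\frac{20\delta\omega}{m^2s},\qquad m\in\{1,4,8,\dots,4k\}.
\end{equation}
Hermite's formula for the interpolation error at the nodes $y_1,\dots,y_k$ reads
\[
\Phi(1)-\sum_{l=1}^kc_l\Phi(y_l)=\frac1{2\pi i}\oint_{|y|=4y_k}\frac{\Phi(y)}{y-1}\prod_{l=1}^k\frac{1-y_l}{y-y_l}\,\dd y,\qquad c_l=\prod_{j\ne l}\frac{1-y_j}{y_l-y_j}.
\]
Each factor of the product under the integral has modulus at most $1/3$. So the right-hand side has norm at most $2\cdot3^{-k}\omega/s\le2\delta\omega/s$. The weights satisfy
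\[
|c_l|\le\prod_{j\ne l}\frac{j^4}{|j^4-l^4|}\le\prod_{j\ne l}\frac{j^2}{|j^2-l^2|}=\frac{2\,(k!)^2}{(k-l)!\,(k+l)!}\le2.
\]
We insert (\ref{eq:Phi}) and use $\sum_l1/(8l^2)<1/4$. This gives
\[
\|\Delta_1g(\mu)\|\le\sum_{l=1}^k\frac{\|\Delta_{4l}g(\mu)\|}{8l^2}+(20+5+2)\frac{\delta\omega}s.
\]
The claim follows from the definition of $\omega$.
\end{proof}

\begin{lem}\label{lem:nolabel}
No $\epsilon$-label map on the disc $|\lambda|\le\rho$ satisfies (\ref{eq:CR}) for all $\mu\in S_{1/8}$.
\end{lem}

\begin{proof}
We work on the lattice $\cL=\rho/2+r(\Z+i\Z)$. For a finitely supported vector-valued function $G$ on $\cL$, let
\[
\|G\|_\cL^2=\frac1{|\cL\cap S_{1/8}|}\sum_{\mu\in\cL}\|G(\mu)\|^2.
\]
For each integer $m\ge1$, the operator $D_{mr}$ is skew-adjoint and $D_{imr}$ is self-adjoint. They commute, so the cross terms in $\Delta_m^\dagger\Delta_m$ cancel, and
\[
\|\Delta_mG\|_\cL^2=\|D_{mr}G\|_\cL^2+\|D_{imr}G\|_\cL^2.
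\]
By telescoping, $D_{mr}G$ is an average of $m$ translates of $D_rG$. Likewise, $D_{imr}G$ is an average of translates of $D_{ir}G$. Consequently,
\begin{equation}\label{eq:elliptic}
\max\big\{\|D_{mr}G\|_\cL,\ \|D_{imr}G\|_\cL,\ \|\Delta_mG\|_\cL\big\}\le\|\Delta_1G\|_\cL.
\end{equation}

Suppose that $g$ satisfies (\ref{eq:CR}). Choose $\chi:\C\to[0,1]$ equal to $1$ on $S_{1/32}$, zero outside $S_{1/16}$, and with Lipschitz constant $a=32/\rho$. Put $G=\chi g$, extended by zero, and let $Y=\|\Delta_1G\|_\cL$.

For $u\in\cU$ we have $|u|\le\rho/16$, so $D_uG$ vanishes outside $S_{1/8}$. On $S_{1/8}$,
\[
D_uG(\mu)-\chi(\mu)D_ug(\mu)=\frac{(\chi(\mu+u)-\chi(\mu))\,g(\mu+u)-(\chi(\mu-u)-\chi(\mu))\,g(\mu-u)}{2u}.
\]
This has norm at most $a$, since the values of $g$ are unit vectors. With (\ref{eq:elliptic}), we obtain
\[
\|\chi D_ug\|_\cL\le Y+a,\qquad\|\chi\Delta_{4l}g\|_\cL\le Y+2a,\qquad\|\chi\Delta_1g\|_\cL\ge Y-2a.
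\]
Now multiply (\ref{eq:CR}) by $\chi(\mu)$ and take norms over the lattice. Since $\|\chi\|_\cL\le1$,
\[
Y-2a\le\frac14(Y+2a)+\frac{27\delta}s+27\delta(2k+2)(Y+a).
\]
For $\delta\le10^{-4}$ we have $27\delta(2k+2)\le1/4$. Using $s=10^4\epsilon\delta$ and $\rho\ge10^5\epsilon$, we conclude that
\begin{equation}\label{eq:Yup}
Y\le\frac{54\delta}s+6a\le\frac{0.0054}\epsilon+\frac{0.00192}\epsilon<\frac1{100\epsilon}.
\end{equation}

On the other hand, let $m=\lceil2\epsilon/r\rceil$. Since $r\le\epsilon$, we have $2\epsilon\le mr\le3\epsilon$. For $\mu\in S_{1/64}$, the points $\mu\pm mr$ lie in $S_{1/32}$, and their labels are orthogonal. Hence
\[
\|D_{mr}G(\mu)\|=\frac{\sqrt2}{2mr}\ge\frac1{5\epsilon}.
\]
With $x=\rho/(64r)\ge3$, the proportion of such lattice points is
\[
\frac{|\cL\cap S_{1/64}|}{|\cL\cap S_{1/8}|}\ge\Big(\frac{2x-1}{16x+1}\Big)^2\ge\frac1{100}.
\]
So (\ref{eq:elliptic}) gives $Y\ge\|D_{mr}G\|_\cL\ge1/(50\epsilon)$, which contradicts (\ref{eq:Yup}).
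\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
By Lemmas \ref{lem:CR} and \ref{lem:nolabel}, condition (\ref{eq:few}) fails in both families. With the values in (\ref{eq:choice}), this means that
\[
Q>\frac{\alpha_*K}{800\,\kappa\tau}=\frac{\alpha_*\,\kappa K}{2.56\cdot10^8\,k^2\,\epsilon\delta}.\qedhere
\]
\end{proof}

\appendix

\section{Error analysis of the Gaussian window}\label{app:window}

We construct the label map used in Theorem~\ref{thm:real}. The parameters are those of (\ref{eq:window}), so $\zeta\le1/2$ and $1/\zeta\le p$. For $|k|\le p$, let $\vartheta_k=2\pi k/(2p+1)$, and let $\ket k$ stand for the number $\rho\tan(\vartheta_k/2)$. With $w=(w_l)_{|l|\le p}$, the Fourier transform produces the unit vector
\[
\hat g(\lambda)=\frac1{\|w\|\sqrt{2p+1}}\sum_{|k|\le p}\Big(\sum_{|l|\le p}w_le^{il(\theta(\lambda)-\vartheta_k)}\Big)\ket k.
\]
Let $\lambda\in[-\rho,\rho]$, so that $|\theta(\lambda)|\le\pi/2$. Call $k$ \emph{good} if $|\theta(\lambda)-\vartheta_k|\le\zeta$. On $|\vartheta|\le\pi/2+1/2<2\pi/3$, the derivative of $\rho\tan(\vartheta/2)$ is at most $2\rho$. Every good $k$ therefore stands for a number within $2\rho\zeta=\epsilon$ of $\lambda$.

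If $k$ is not good, then $\varphi=\theta(\lambda)-\vartheta_k$ has distance at least $\zeta$ from $2\pi\Z$, because $|\varphi|\le3\pi/2$. Poisson summation gives
\[
\Big|\sum_{l\in\Z}w_le^{il\varphi}\Big|=\sqrt{\frac{2\pi p}\zeta}\sum_{m\in\Z}e^{-p(\varphi+2\pi m)^2/(2\zeta)}\le2\sqrt{2\pi}\,p\,e^{-p\zeta/2}\sum_{m\ge0}e^{-2\pi pm}\le6p\,e^{-p\zeta/2}.
\]
The terms with $|l|>p$ contribute at most
\[
2\int_p^\infty e^{-\zeta x^2/(2p)}\,\dd x\le\frac2\zeta e^{-p\zeta/2}\le2p\,e^{-p\zeta/2}.
\]
Since $\|w\|\ge1$, the part of $\hat g(\lambda)$ outside the good indices has norm at most
\[
8p\,e^{-p\zeta/2}\le\frac{32}\zeta e^{-p\zeta/4}\le\frac\delta{8\kappa}.
\]
Define $g(\lambda)$ by deleting this part and normalizing. Then $g$ is an $\epsilon$-label map on $[-\rho,\rho]$, and $\|g(\lambda)-\hat g(\lambda)\|\le\delta/(4\kappa)$.

\end{document}
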